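\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\pr}{\mathbf{pr}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\wt}[1]{\widetilde{#1}}

\title{Hypergraph PageRank on Planted Partitions:\\ Exact Flatness below a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takai, Miyauchi, Ikeda, and Yoshida cluster a hypergraph by sweeping the personalized PageRank of its nonlinear Laplacian.
We determine when this method recovers a block of a random $r$-uniform hypergraph with $k$ equal planted blocks, for fixed $r\ge3$ and $k\ge2$.
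Let the expected degree be $n^\gamma$, where $1/\gamma$ is not an integer, let $\ell=\lceil1/\gamma\rceil$, and let $\theta$ be the fraction of planted hyperedges.
For a single seed, the threshold is $\theta^\ell/(1-\theta)=k^{-1}+\dots+k^{-(r-2)}$.
Below it, with high probability, the degree-normalized PageRank is \emph{exactly constant} on all but $o(n)$ vertices, for every seed and every teleportation parameter.
If ties are broken at random, no sweep cut is then asymptotically better than a random bisection.
Above it, a sweep cut recovers the block of the seed up to $o(n)$ vertices, for any fixed teleportation parameter in $(0,1)$.
Ordinary PageRank on the clique expansion achieves this for every fixed $\theta>0$.
The results extend to seed sets and to polylogarithmic degrees under a gap condition on the degree, and they rule out any guarantee on the output conductance that depends only on the optimum and vanishes with it.
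\end{abstract}

\section{Introduction}

Personalized PageRank (PPR) is a standard tool for finding a vertex set of small conductance in a graph~\cite{ACL}.
There are two common ways to use it on a hypergraph.
One replaces each hyperedge by a clique and computes the ordinary PPR.
The other keeps the hyperedges and uses the nonlinear Laplacian of~\cite{CLTZ,Yos19}, in which each hyperedge moves mass from its highest vertices to its lowest ones.

Takai~\emph{et~al.}~\cite{TMIY} took the second route, because this Laplacian represents hypergraph cuts exactly.
Their global algorithm tries every seed vertex and a grid of teleportation parameters $\alpha$, and it returns the best sweep cut.
They state that the output has conductance $O(\sqrt{\phi_H})$, where $\phi_H$ is the optimum, and they report that their local algorithm outperforms the clique expansion on real data.

We ask how far this method can go on the usual benchmark for clustering, the planted partition model.
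The hypergraph is $r$-uniform, its $n$ vertices form $k$ equal blocks, and its expected degree is about $d$.
In expectation, a fraction $\theta$ of the hyperedges is planted inside the blocks and the rest is uniformly random.
We keep $r\ge3$ and $k\ge2$ fixed.
Let $\ell$ be the typical distance from the seeds to a vertex.
We assume that the neighborhoods of the seeds jump past size $n$ at step $\ell$ with a polylogarithmic margin on both sides (condition~\eqref{eq:gap} below).
For one seed and $d=n^\gamma$, this holds with $\ell=\lceil1/\gamma\rceil$ unless $1/\gamma$ is an integer.
Under this assumption, the method has a sharp threshold at
\begin{equation}\label{eq:threshold}
 \frac{\theta^\ell}{1-\theta}=\kappa,\qquad\text{where }\kappa=\frac1k+\frac1{k^2}+\dots+\frac1{k^{r-2}}.
\end{equation}
For example, take $r=3$, $k=2$, and one seed.
A triple inside a block must be more than three times as likely as another triple if $d=n^{3/2}$, and more than five times as likely if $d=n^{3/4}$.
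For the clique expansion, any fixed ratio above one suffices.

The failure below the threshold is not caused by noise.
A hyperedge that leaves the neighborhood of the seeds delivers its mass to whichever of its vertices has the smallest value.
These hyperedges therefore act as a load balancer.
As long as they satisfy a Hall-type condition, they cancel the bias toward the block of the seeds, and they cancel the random fluctuations as well.
Equation~\eqref{eq:threshold} marks the point where this condition fails.

Our results, all of which hold with high probability under the above assumptions, are the following.
\begin{itemize}
\item Below the threshold, for all $\alpha$ at once, the degree-normalized PPR equals its minimum on all but $o(n)$ vertices. With ties broken at random, every sweep cut has at least the conductance of a random bisection, up to $o(1)$ (Theorem~\ref{thm:below}).
\item Above the threshold, a sweep cut recovers the block up to $o(n)$ vertices, for a range of $\alpha$ that meets the grid of~\cite{TMIY}. The clique expansion does so whenever $\theta^\ell\ge1/\log n$ (Theorem~\ref{thm:above}).
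\item For suitable parameters, $\phi_H=O((\log\log n)^2/\log n)$ and the clique expansion attains this bound, while all sweep cuts of all single-seed hypergraph PPR vectors have conductance $\Omega(1)$. Hence the bound $O(\sqrt{\phi_H})$ stated in~\cite{TMIY} fails even on random instances (Corollary~\ref{cor:global}).
\item Below the threshold, hyper-flow diffusion~\cite{FLY} with unit cut-costs and positive regularization is flat as well. So is the hypergraph heat equation~\cite{IMTY} from a single seed, at all times, if $\ell=1$ (Corollaries~\ref{cor:hfd} and~\ref{cor:heat}).
\end{itemize}
These statements concern exact solutions. We make no claim about the truncated Euler iterates used in the experiments of~\cite{TMIY}.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:basic} collects deterministic facts about PPR, and Section~\ref{sec:planted} describes the random hypergraph and derives the Hall-type condition.
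Sections~\ref{sec:below} and~\ref{sec:above} treat the two sides of the threshold.
Section~\ref{sec:cons} gives the consequences and Section~\ref{sec:conclusion} concludes.
The appendices contain the proofs of the auxiliary lemmas.

\section{Related Work}\label{sec:related}

The nonlinear PPR was studied by Li, He, and Milenkovic~\cite{LHM} and by Takai~\emph{et~al.}~\cite{TMIY}.
Faster algorithms for computing it were given by Ameranis~\emph{et~al.}~\cite{ACDOT} and by Yoshida~\cite{Yos26}.
Later conductance guarantees for related diffusions carry extra parameters.
The bound of Liu~\emph{et~al.}~\cite{LVSLG} involves a constant that compares single-seed diffusions with the diffusion from the whole cluster.
The bounds for hyper-flow diffusion~\cite{FLY,CDR} deteriorate when the seeds cover only a small part of the cluster.
Fountoulakis, Li, and Yang~\cite{FLY} also ran single-seed experiments on planted partitions.
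We know of no earlier threshold theorem for these nonlinear diffusions in that model.

The closest theoretical work concerns linear PPR on block models of graphs~\cite{KUK,AKL,LCM,CZR}.
There the vector is compared with a mean-field vector, which separates the blocks for any fixed positive signal.
Our result for the clique expansion is of this kind, and we include it as a control on the same instances.
The blocks of a planted hypergraph can also be recovered by spectral methods~\cite{GD,ZT}, so~\eqref{eq:threshold} is a limit of the method and not of the problem.
For graphs, limits of PageRank sweeps have been shown on specially designed instances~\cite{ZLM}.

Two phenomena elsewhere resemble ours.
Laplacian semi-supervised learning with few labels becomes nearly constant on large geometric graphs~\cite{NSZ}.
That flatness is asymptotic, whereas ours is an equality at finite $n$, which no rescaling can undo.
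Exact equalization governed by densest subsets is familiar from Hajek's balanced loads~\cite{Haj}, which were analyzed on sparse random graphs by Anantharam and Salez~\cite{AS}.
We borrow this point of view.
In our setting the loads are not given in advance, since they are produced by the diffusion itself.

\section{Preliminaries}\label{sec:pre}

For $\bm x\in\RR^V$ and $S\subseteq V$, write $\bm x(S)=\sum_{u\in S}\bm x(u)$.
The indicator vectors of a set and of a vertex are $\1_S$ and $\bm\chi_v$.

\subsection{Hypergraphs}

Let $H=(V,E)$ be a hypergraph with positive degrees $d_u$ and degree matrix $D$.
Hyperedges have unit weight unless we say otherwise.
Put $\vol(S)=\sum_{u\in S}d_u$ and $\bm\pi_S=D\1_S/\vol(S)$.
Let $\cut(S)$ count the hyperedges that meet both $S$ and $V\setminus S$.
The conductance of $S$ is $\phi_H(S)=\cut(S)/\min\{\vol(S),\vol(V\setminus S)\}$, and $\phi_H$ is its minimum over $\emptyset\ne S\ne V$.

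\subsection{Personalized PageRank for hypergraphs}

Let $\Delta_e(\bm x)=\max_{u\in e}\bm x(u)-\min_{u\in e}\bm x(u)$.
The Laplacian $L_H(\bm x)$ is the subdifferential of $\frac12\sum_e\Delta_e(\bm x)^2$.
It consists of the vectors
\begin{equation}\label{eq:lap}
 \sum_{e\in E}\Delta_e(\bm x)\,(\bm\mu_e^+-\bm\mu_e^-),
\end{equation}
where $\bm\mu_e^+$ and $\bm\mu_e^-$ are distributions on the maximizers and on the minimizers of $\bm x$ in $e$.
In a weighted hypergraph, each term is multiplied by its weight.

For $\alpha\in(0,1)$, set
\[
 \lambda=\frac{2\alpha}{1-\alpha},\qquad z=\frac1{1+\lambda}=\frac{1-\alpha}{1+\alpha}.
\]
The PPR of $\bm s\in\RR^V$ is $\pr^H_\alpha(\bm s)=\lambda D\bm x$, where $\bm x$ solves
\begin{equation}\label{eq:ppr}
 \lambda D\bm x+L_H(\bm x)\ni\bm s.
\end{equation}
This is the optimality condition of a strongly convex function, so $\bm x$ exists and is unique.
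By homogeneity of $L_H$, the definition agrees with that of~\cite{TMIY}.
We also set $\pr^H_1(\bm s)=\bm s$.

If $H$ is $r$-uniform, its \emph{clique expansion} $K$ has an edge of weight $1/(r-1)$ for every pair in every hyperedge.
It has the same degrees as $H$.
Scaling all weights does not change PPR, so $\pr^K_\alpha$ is the vector used by the baseline \textsf{CLIQUE} in~\cite{TMIY}.

Let $\bm y_e^H(\bm x)$ be the term of $e$ in~\eqref{eq:lap} when both distributions are uniform.
Let $\bm y_e^K(\bm x)$ be the vector supported on $e$ whose entry at $u$ is $\frac1{r-1}\sum_{w\in e}(\bm x(u)-\bm x(w))$.
Then $\sum_e\bm y_e^G(\bm x)\in L_G(\bm x)$ for both $G=H$ and $G=K$.

\subsection{Sweep cuts}

Given $\bm p\in\RR^V$, sort the vertices by decreasing $\bm p(u)/d_u$.
The \emph{sweep cuts} of $\bm p$ are the nonempty proper prefixes of this list.
Those of the form $\{u:\bm p(u)/d_u>\tau\}$ are its \emph{level sets}.
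The other sweep cuts depend on how ties are broken, which is left unspecified in~\cite{TMIY}.
We break ties by one uniformly random order of $V$, drawn independently of $H$.
If the blocks below are assigned at random, this is the same as breaking ties by vertex index.

\subsection{Planted partitions}

Fix $r\ge3$ and $k\ge2$, and split the $n$ vertices into blocks $C_1,\dots,C_k$ of size $n/k$.
Each $r$-set is a hyperedge independently, with probability $p_{\inn}\le1$ if it lies in a block and $p_{\out}$ otherwise, where
\[
 p_{\out}=(1-\theta)\frac{(r-1)!\,d}{n^{r-1}},\qquad
 p_{\inn}=p_{\out}+\theta k^{r-1}\frac{(r-1)!\,d}{n^{r-1}}.
\]
The parameters $d$ and $\theta\in[0,1]$ may depend on $n$.
Note that $\theta/(1-\theta)=(p_{\inn}/p_{\out}-1)/k^{r-1}$.

The seeds form a nonempty subset $U$ of one block, say $C_1$, chosen independently of the hyperedges.
Put $N_i=|U|((r-1)d)^i$.
Whenever we use this model, we assume that there is an integer $\ell\ge1$ with
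\begin{equation}\label{eq:gap}
 N_{\ell-1}\le n/\log^{14}n\qquad\text{and}\qquad N_\ell\ge n\log^{14}n.
\end{equation}
We have not optimized the exponent.
Condition~\eqref{eq:gap} implies $(r-1)d\ge\log^{28}n$ and $\ell=O(\log n/\log\log n)$.
We use the abbreviations
\[
 \eta=\log^{-6}n,\qquad\xi=\ell\eta,\qquad M=dN_{\ell-1}.
\]
Thus $1/d$ and $N_{\ell-1}/n$ are $o(\eta)$.
Implicit constants depend only on $r$, $k$, and a fixed $\epsilon\in(0,1)$, and $n$ is large.
\emph{With high probability} (w.h.p.) means with probability $1-\exp(-\Omega(\log^2n))$.
In particular, a statement that holds w.h.p.\ for one seed vertex holds w.h.p.\ for all $n$ of them together.

\section{Basic Properties of Personalized PageRank}\label{sec:basic}

The facts in this section hold for every hypergraph.

\subsection{Flows}

Let $\bm s$ be a distribution, let $\alpha\in(0,1)$, and let $\bm p=\pr^H_\alpha(\bm s)=\lambda D\bm x$.
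Fix distributions $\bm\mu_e^\pm$ that witness~\eqref{eq:ppr}, and write $\Delta_e=\Delta_e(\bm x)$.
Define $\inn(u)=\sum_e\Delta_e\bm\mu_e^-(u)$ and $\out(u)=\sum_e\Delta_e\bm\mu_e^+(u)$.
Then
\begin{equation}\label{eq:flow}
 \bm s(u)+\inn(u)=\bm p(u)+\out(u).
\end{equation}
Let $c=\min_u\bm p(u)/d_u$ and $\bm g=\bm x-(c/\lambda)\1$, so that $\min\bm g=0$ and $\bm p(u)=d_u(\lambda\bm g(u)+c)$.
If $u$ is a maximizer in $e$, then $\Delta_e\le\bm g(u)$. Hence
\begin{equation}\label{eq:out}
 \out(u)\le d_u\bm g(u).
\end{equation}
Applying~\eqref{eq:flow} at a zero of $\bm g$ gives $c\ge0$, and summing it over $V$ gives $\bm p(V)=1$.
Combining~\eqref{eq:flow} with~\eqref{eq:out} gives
\begin{equation}\label{eq:lower}
 \bm g(u)\ge z\,\frac{\bm s(u)+\inn(u)}{d_u}-zc.
\end{equation}

\subsection{Leak of personalized PageRank}

Two vertices are at distance one if they share a hyperedge.

\begin{lem}\label{lem:leak}
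Let $R_i$ be the set of vertices at distance at least $i$ from the support of $\bm s$. Then $\bm p(R_i)\le z^i$.
\end{lem}
\begin{proof}
A hyperedge $e$ that meets $R_{i+1}$ lies in $R_i$, so
\[
 \bm\mu_e^-(R_{i+1})-\bm\mu_e^+(R_{i+1})\le1-\bm\mu_e^+(R_{i+1})=\bm\mu_e^+(R_i\setminus R_{i+1}).
\]
Summing~\eqref{eq:flow} over $R_{i+1}$ therefore gives $\bm p(R_{i+1})\le\out(R_i\setminus R_{i+1})$.
By~\eqref{eq:out} and $c\ge0$, this is at most $(\bm p(R_i)-\bm p(R_{i+1}))/\lambda$.
Thus $\bm p(R_{i+1})\le z\,\bm p(R_i)$.
\end{proof}

\subsection{Comparison}

The next lemma replaces linearity.
It is an instance of the known connection between order preservation and $\ell_1$-contraction~\cite{CT}.
Appendix~\ref{app:comparison} gives a direct proof.

\begin{lem}\label{lem:comparison}
Let $G$ be a weighted hypergraph, possibly a graph.
If $\bm y\in L_G(\bm x)$, $\bm y'\in L_G(\bm x')$, and $W=\{u:\bm x(u)>\bm x'(u)\}$, then $\bm y(W)\ge\bm y'(W)$.
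Moreover, $\|\pr^G_\alpha(\bm s)-\pr^G_\alpha(\bm s')\|_1\le\|\bm s-\bm s'\|_1$ for all $\bm s,\bm s'\in\RR^V$.
\end{lem}

\section{Planted Partitions and Hall's Condition}\label{sec:planted}

We first list the properties of the random hypergraph that we need.
None of them involves $\alpha$.
Lemmas~\ref{lem:cuts}--\ref{lem:frontier} are concentration estimates, proved in Appendix~\ref{app:random}.

\subsection{Cuts and layers}

The \emph{profile} of $S\subseteq V$ is the vector $\bm q\in[0,1]^k$ with $q_j=|S\cap C_j|/|C_j|$.
Its average is $\bar q=|S|/n$.
Let $\psi(t)=(1-t^r-(1-t)^r)/r$.

\begin{lem}\label{lem:cuts}
W.h.p.\ the following hold.
\begin{enumerate}
\item[(a)] Every degree is $(1+O(\eta))d$.
\item[(b)] Every set $S$, with profile $\bm q$, has $\cut(S)=nd\bigl((1-\theta)\psi(\bar q)+\frac\theta k\sum_j\psi(q_j)+O(\eta)\bigr)$.
\item[(c)] Every set $S$ with $1\le|S|\le n/\log n$ has $\phi_H(S)=1-O(1/\log n)$.
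\item[(d)] Every prefix of the tie-breaking order has $q_j=\bar q+O(\eta)$ for all $j$.
\end{enumerate}
\end{lem}

Up to $O(\eta)$, a random bisection and a block therefore have conductance
\[
 \phi_{\rm rand}=2\psi(1/2)=\frac2r(1-2^{1-r})\qquad\text{and}\qquad\phi_{\rm block}=(1-\theta)k\psi(1/k).
\]

For $0\le i<\ell$, let $V_i$ be the set of vertices at distance $i$ from $U$, and let $R$ be the set of all remaining vertices.
Let $E_i$ be the set of hyperedges that meet $V_i$ and no earlier layer.
Let $F_i\subseteq E_i$ consist of those with exactly one vertex in $V_i$.
We call that vertex the \emph{parent} and the other $r-1$ vertices the \emph{children}.
The children lie in $V_{i+1}$ if $i<\ell-1$, and in $R$ if $i=\ell-1$.
For $u\in V_i$ with $i\ge1$, let $t(u)$ count the hyperedges of $F_{i-1}$ that contain $u$.
Finally, let $\nu_i(j)=\theta^i\1[j=1]+(1-\theta^i)/k$.

\begin{lem}\label{lem:layers}
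W.h.p., for all $0\le i<\ell$ and all $j$,
\[
 |V_i\cap C_j|=N_i(\nu_i(j)+O(\xi)),\qquad|E_i\setminus F_i|=O(\eta dN_i),
\]
and $\sum_{u\in V_i}|t(u)-1|=O(\eta N_i)$ if $i\ge1$. In particular, $|V\setminus R|\le\eta n$.
\end{lem}

\subsection{The last layer}

The children of a hyperedge of $F_{\ell-1}$ all fall into a set of profile $\bm q$ with probability close to
\[
 f(\bm q)=\theta^\ell q_1^{r-1}+\frac{\theta-\theta^\ell}{k}\sum_jq_j^{r-1}+(1-\theta)\bar q^{\,r-1}.
\]
For $e\in F_{\ell-1}$, let $\bm\mu_e^K$ be the uniform distribution on its children.
Let $\bm\mu_e^H$ be uniform on its children outside $C_1$ if there are any, and on all its children otherwise.
Define the \emph{signals}
\[
 \sigma_K=\theta^\ell,\qquad\sigma_H=\theta^\ell-\kappa(1-\theta).
\]

\begin{lem}\label{lem:frontier}
There are numbers $\rho_H,\rho_K\in[0,2]$ such that w.h.p.\ the following hold.
\begin{enumerate}
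\item[(a)] Every $A\subseteq R$ meets $M(1-f(\bm q)+O(\xi|A|/n))$ hyperedges of $F_{\ell-1}$, where $\bm q$ is the profile of $V\setminus A$.
\item[(b)] For $G\in\{H,K\}$ and every $u\in R$,
\begin{align*}
 \sum_{e\in F_{\ell-1}}\bm\mu_e^G(u)&=\frac Mn\bigl(1+\sigma_G(k\1_{C_1}(u)-1)+O(\xi)\bigr),\\
 \sum_{e\in E,\ e\subseteq R}\bm y_e^G(\1_{C_1})(u)&=d\bigl(\rho_G(\1_{C_1}(u)-1/k)+O(\eta)\bigr).
\end{align*}
\end{enumerate}
\end{lem}

\subsection{The threshold}

The constant $\kappa$ comes from the following elementary lemma.

\begin{lem}\label{lem:key}
We have $f(1,0,\dots,0)=\frac1k+(1-\frac1k)\sigma_H$.
If $\theta^\ell\le(1-\epsilon)\kappa(1-\theta)$, then every $\bm q\in[0,1]^k$ satisfies
\[
 f(\bm q)\le\bar q-\epsilon(1-\theta)\bar q(1-\bar q).
\]
\end{lem}
\begin{proof}
For $\bm q\in\{0,1\}^k$,
\[
 f(\bm q)-\bar q=\theta^\ell(q_1-\bar q)-(1-\theta)(\bar q-\bar q^{\,r-1}).
\]
If $q_1=1$, then $\bar q\ge1/k$, and so
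\[
 \bar q-\bar q^{\,r-1}=(1-\bar q)(\bar q+\dots+\bar q^{\,r-2})\ge\kappa(1-\bar q),
\]
with equality at $\bar q=1/k$. This proves the first claim.

Now consider $f(\bm q)-\bar q+\epsilon(1-\theta)(\bar q-\bar q^{\,r-1})$.
This function is convex on $[0,1]^k$, because all the $(r-1)$st powers in it have nonnegative coefficients after collecting terms.
At a corner of the cube it equals
\[
 \theta^\ell(q_1-\bar q)-(1-\epsilon)(1-\theta)(\bar q-\bar q^{\,r-1}).
\]
This is clearly nonpositive if $q_1=0$, and it is nonpositive by the hypothesis if $q_1=1$.
Hence the function is nonpositive on the cube.
Since $r\ge3$, we have $\bar q-\bar q^{\,r-1}\ge\bar q(1-\bar q)$, and the second claim follows.
\end{proof}

Under the hypothesis of Lemma~\ref{lem:key}, Lemma~\ref{lem:frontier}(a) gives the Hall-type condition
\begin{equation}\label{eq:hall}
 |\{e\in F_{\ell-1}:e\cap A\ne\emptyset\}|\ge M\frac{|A|}n\left(1+\epsilon(1-\theta)\frac{|V\setminus A|}n-O(\xi)\right)\qquad(A\subseteq R).
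\end{equation}

\section{Below the Threshold}\label{sec:below}

This section proves our main result.

\begin{thm}\label{thm:below}
Assume~\eqref{eq:gap} and $\theta^\ell\le(1-\epsilon)\kappa(1-\theta)$.
Then w.h.p.\ the following hold for $\bm p=\pr^H_\alpha(\bm\pi_U)$, simultaneously for all $\alpha\in(0,1]$.
\begin{enumerate}
\item[(i)] All but $O(n/\log^4n)$ vertices $u$ satisfy $\bm p(u)/d_u=\min_w\bm p(w)/d_w$.
\item[(ii)] Every level set of $\bm p$ has conductance $1-o(1)$. With ties broken at random, every sweep cut of $\bm p$ contains the same fraction of each block up to $O(\log^{-4}n)$, and has conductance at least $\phi_{\rm rand}-o(1)$.
\end{enumerate}
\end{thm}

We will not solve~\eqref{eq:ppr}.
We only compare the mass that the set of minimizers can hold with the mass that it must receive.

\subsection{Personalized PageRank near the seeds}

Assume the conclusions of Lemmas~\ref{lem:cuts}--\ref{lem:frontier}.
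Let $\alpha\in(0,1)$, and use the notation of Section~\ref{sec:basic} with $\bm s=\bm\pi_U$.
Lemma~\ref{lem:leak} gives $c\,\vol(R)\le\bm p(R)\le z^\ell$, so
\begin{equation}\label{eq:c}
 c\le(1+O(\eta))\frac{z^\ell}{nd}.
\end{equation}
For $0\le i<\ell$, define
\begin{equation}\label{eq:a}
 a_i=\frac{z^{i+1}}{dN_i}.
\end{equation}

\begin{lem}\label{lem:near}
For $0\le i<\ell$, every $u\in V_i$ has $\bm g(u)\ge(1-O(\xi))a_i$.
\end{lem}
\begin{proof}
Let $m_i=\min_{u\in V_i}\bm g(u)$.
By~\eqref{eq:c}, $zc/a_i=O(z^{\ell-i}N_i/n)=O(\eta)$, uniformly in $\alpha$.
Hence~\eqref{eq:lower} gives $m_0\ge z/\vol(U)-zc\ge(1-O(\eta))a_0$.

Let $i+1<\ell$ and $u\in V_{i+1}$.
Choose a hyperedge $e\ni u$ that meets $V_i$, and let $m$ be the minimum of $\bm g$ on $e$.
Some $w\in e$ with $\bm g(w)=m$ satisfies $\inn(w)\ge(m_i-m)/(r-1)$.
This is trivial if $m\ge m_i$.
Otherwise $\Delta_e\ge m_i-m>0$, and $\bm\mu_e^-$ is supported on at most $r-1$ vertices.
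Applying~\eqref{eq:lower} at $w$ yields
\[
 m\left(1+\frac z{(r-1)d_w}\right)\ge\frac{zm_i}{(r-1)d_w}-zc.
\]
We have $\bm g(u)\ge m$, $d_w=(1+O(\eta))d$, and $a_{i+1}=za_i/((r-1)d)$. Therefore
\[
 m_{i+1}/a_{i+1}\ge(1-O(\eta))\,m_i/a_i-O(\eta).
\]
The lemma follows after fewer than $\ell$ such steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:below}}

\begin{proof}[Proof of (i)]
For $\alpha=1$ the claim holds because $|U|\le n/\log^{14}n$.
Let $\alpha<1$ and $A=\{u:\bm g(u)=0\}$.
This set is nonempty, and $A\subseteq R$ by Lemma~\ref{lem:near}.
Both $\bm s$ and $\out$ vanish on $A$, so~\eqref{eq:flow} and~\eqref{eq:c} give
\[
 \inn(A)=\bm p(A)=c\,\vol(A)\le(1+O(\eta))\,z^\ell\frac{|A|}n.
\]
A hyperedge $e$ that meets $A$ has all its minimizers in $A$, so it contributes the whole of $\Delta_e$ to $\inn(A)$.
If also $e\in F_{\ell-1}$, then $\Delta_e\ge(1-O(\xi))a_{\ell-1}$ by Lemma~\ref{lem:near}.
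Since $Ma_{\ell-1}=z^\ell$, condition~\eqref{eq:hall} gives
\[
 \inn(A)\ge z^\ell\frac{|A|}n\left(1+\epsilon(1-\theta)\frac{|V\setminus A|}n-O(\xi)\right).
\]
Dividing both bounds by $z^\ell|A|/n>0$ shows that $(1-\theta)|V\setminus A|=O(\xi n)$.
Finally, $\kappa<1$ and the hypothesis give $1-\ell(1-\theta)\le\theta^\ell\le1-\theta$, so $1-\theta\ge1/(\ell+1)$.
Thus $|V\setminus A|=O(\ell^2\eta n)=O(n/\log^4n)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $Z$ be the set of exceptional vertices in (i).
Every level set lies in $Z$, so Lemma~\ref{lem:cuts}(c) applies to it.
A general sweep cut $S$ is a subset of $Z$, or the union of $Z$ and a prefix of the tie-breaking order.
By Lemma~\ref{lem:cuts}(d), its profile satisfies $q_j=\bar q+O(\log^{-4}n)$.

Let $t=\min\{\bar q,1-\bar q\}$.
If $t\le1/\log n$, apply Lemma~\ref{lem:cuts}(c) to $S$ or its complement, and note that $\phi_{\rm rand}<1$.
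Otherwise Lemma~\ref{lem:cuts}(a,b) gives $\phi_H(S)=\psi(t)/t+o(1)$.
Since $\psi$ is concave and $\psi(0)=0$, we have $\psi(t)/t\ge2\psi(1/2)=\phi_{\rm rand}$.
\end{proof}

\section{Above the Threshold}\label{sec:above}

We now show that Theorem~\ref{thm:below} is sharp and that the clique expansion succeeds well below the threshold.
Call $\alpha$ \emph{moderate} if $\alpha\ge1/\log n$ and $z^\ell\ge1/\log n$.
If $\ell$ is bounded, every fixed $\alpha\in(0,1)$ is moderate.
In general, every $\alpha\in[\frac1{4\ell},\frac1{2\ell}]$ is moderate, because $\ell=o(\log n)$ and $z^\ell=\Omega(1)$ on this interval.

\begin{thm}\label{thm:above}
Assume~\eqref{eq:gap} and one of the following:
\begin{enumerate}
\item[(i)] $G=H$ and $\theta^\ell\ge(1+\epsilon)\kappa(1-\theta)$;
\item[(ii)] $G=K$ and $\theta^\ell\ge1/\log n$.
\end{enumerate}
Then w.h.p., for every moderate $\alpha$, the sweep cut $S$ of $\pr^G_\alpha(\bm\pi_U)$ with $n/k$ vertices satisfies
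\[
 |S\,\triangle\,C_1|=O(n/\log^2n)\qquad\text{and}\qquad\phi_H(S)=\phi_{\rm block}+O(\log^{-2}n).
\]
\end{thm}

The grid of values of $\alpha$ in~\cite{TMIY} starts at $1/\vol(V)$ and has ratio below $2$, so it contains a moderate value.

\subsection{An approximate solution}

Assume the conclusions of Lemmas~\ref{lem:cuts}--\ref{lem:frontier}, and write $\sigma=\sigma_G$ and $\rho=\rho_G$.
In both cases $1/\log n\le\sigma\le1$.
Indeed, in case (i) we have $\theta^\ell\ge\kappa(1-\theta)\ge\kappa(1-\theta^\ell)/\ell$, and hence $\sigma\ge\frac\epsilon{1+\epsilon}\theta^\ell=\Omega(1/\ell)$.

Let $\alpha$ be moderate, so that $\lambda\ge1/\log n$. Define
\[
 b=\frac{k\sigma z^\ell}{nd(\lambda+\rho)},\qquad
 \wt c=\frac{(1-\sigma)z^\ell}{nd}+\frac{b\rho}k.
\]
Both $\lambda b$ and $\wt c$ are $O(z^\ell/(nd))$.
Let $\wt{\bm g}$ take the value $a_i$ from~\eqref{eq:a} on $V_i$, the value $b$ on $R\cap C_1$, and the value $0$ on $R\setminus C_1$.
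Since $b/a_{\ell-1}=O(N_{\ell-1}/(\lambda n))=o(1)$, we have $a_0>\dots>a_{\ell-1}>b>0$.
Put $\wt{\bm p}=D(\lambda\wt{\bm g}+\wt c\,\1)$.

\begin{lem}\label{lem:approx}
We have $\|\pr^G_\alpha(\bm\pi_U)-\wt{\bm p}\|_1=O(\eta\log n)$.
\end{lem}
\begin{proof}
Let $\bm y_e=\bm y_e^G(\wt{\bm g})$ and $\wt{\bm s}=\wt{\bm p}+\sum_e\bm y_e$.
The Laplacian is unchanged by adding a constant to its argument, so $\wt{\bm p}=\pr^G_\alpha(\wt{\bm s})$.
By Lemma~\ref{lem:comparison}, it suffices to bound $\|\wt{\bm s}-\bm\pi_U\|_1$.

We first replace each $\bm y_e$ by a simpler vector $\bm y_e'$.
Below, $w$ denotes the parent of $e$.
\begin{itemize}
\item For $e\in F_i$ with $i<\ell-1$, we have $\bm y_e=(a_i-a_{i+1})(\bm\chi_w-\bm\mu)$, where $\bm\mu$ is uniform on the children. Take $\bm y_e'=a_i(\bm\chi_w-\bm\mu)$. The $\ell_1$ error per layer is $O(dN_ia_{i+1})=O(1/d)$.
\item For $e\in F_{\ell-1}$, take $\bm y_e'=a_{\ell-1}(\bm\chi_w-\bm\mu_e^G)$. The error is $O(b)$ per hyperedge and $O(bM)=O(\eta/\lambda)$ in total.
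\item For $e\in E_i\setminus F_i$, take $\bm y_e'=\bm0$. The error per layer is $O(\eta dN_ia_i)=O(\eta)$.
\item For $e\subseteq R$, keep $\bm y_e'=\bm y_e=b\,\bm y_e^G(\1_{C_1})$.
\end{itemize}
These errors sum to $O(\xi+\eta/\lambda)$.
It remains to bound the norm of $\bm\zeta=\wt{\bm p}+\sum_e\bm y_e'-\bm\pi_U$.

Let $u\in V_i$, and let $d_u'\le d_u$ count the hyperedges of $F_i$ with parent $u$.
For $i=0$, define $t(u)=N_0\bm\pi_U(u)=1+O(\eta)$.
Since $a_{i-1}/(r-1)=z^i/N_i$ for $i\ge1$, in all cases
\[
 \bm\zeta(u)=\Bigl((1+\lambda)d_ua_i-t(u)\frac{z^i}{N_i}\Bigr)-(d_u-d_u')a_i+\wt c\,d_u.
\]
Here $(1+\lambda)d_ua_i=(1+O(\eta))z^i/N_i$.
With $E_{-1}=\emptyset$, we also have
\[
 \sum_{u\in V_i}(d_u-d_u')\le r\bigl(|E_{i-1}|+|E_i\setminus F_i|\bigr)=O(N_i+\eta dN_i)=O(\eta dN_i),
\]
and $\wt c\,\vol(V_i)=O(N_i/n)$.
Together with the bound on $t(u)$ in Lemma~\ref{lem:layers}, this gives $\sum_{u\in V_i}|\bm\zeta(u)|=O(\eta)$.

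Let $u\in R$, and put $\iota=\1_{C_1}(u)$.
By Lemma~\ref{lem:frontier}(b),
\[
 \bm\zeta(u)=d(\lambda b\iota+\wt c)-\frac{z^\ell}n\bigl(1+\sigma(k\iota-1)\bigr)+bd\rho\Bigl(\iota-\frac1k\Bigr)+O\Bigl(\frac\xi n+\eta bd\Bigr).
\]
The choice of $b$ and $\wt c$ makes the explicit terms cancel for both values of $\iota$.
Since $bd=O(1/(\lambda n))$, we obtain $\|\bm\zeta\|_1=O(\xi+\eta/\lambda)=O(\eta\log n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

\begin{proof}
Let $\bm p=\pr^G_\alpha(\bm\pi_U)$.
On $R$, the value $\wt{\bm p}(u)/d_u$ is $\wt c+\lambda b$ inside $C_1$ and $\wt c$ outside it.
The gap is
\[
 \lambda b=\frac{k\sigma z^\ell}{nd}\cdot\frac\lambda{\lambda+\rho}=\Omega\Bigl(\frac1{nd\log^3n}\Bigr).
\]
Call $u$ \emph{good} if $u\in R$ and $|\bm p(u)-\wt{\bm p}(u)|<d_u\lambda b/2$.
By Lemma~\ref{lem:approx}, all but $O(\eta n\log^4n)=O(n/\log^2n)$ vertices are good.
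Every good vertex of $C_1$ precedes every good vertex outside $C_1$ in the sweep.
So either $C_1\setminus S$ or $S\setminus C_1$ contains no good vertex.
These two sets have the same size, which proves the first bound.
The second follows from Lemma~\ref{lem:cuts}(a,b).
\end{proof}

\section{Consequences}\label{sec:cons}

\subsection{Global clustering}

When $\ell$ grows, even blocks of vanishing conductance can lie below the threshold.

\begin{cor}\label{cor:global}
For fixed $r\ge3$ and $k\ge2$, there are $d=\log^{O(1)}n$ and $\theta$ such that w.h.p.\ $H$ is connected and the following hold for every $v\in V$.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1]$, all level sets of $\pr^H_\alpha(\bm\chi_v)$ have conductance $1-o(1)$. With ties broken at random, all its sweep cuts have conductance at least $\phi_{\rm rand}-o(1)$.
\item[(ii)] For every moderate $\alpha$, some sweep cut of $\pr^K_\alpha(\bm\chi_v)$ has conductance $O((\log\log n)^2/\log n)$ in $H$.
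\end{enumerate}
\end{cor}
\begin{proof}
Let $\ell=\lfloor\log n/(28\log\log n)\rfloor$ and $(r-1)d=n^{1/(\ell-1/2)}\ge\log^{28}n$.
For a single seed, $n/N_{\ell-1}=N_\ell/n=\sqrt{(r-1)d}$, so~\eqref{eq:gap} holds.
Choose $\theta$ with $\theta^\ell=1/\log n$.
Then $1-\theta=\Theta((\log\log n)^2/\log n)$ and $\theta^\ell=o(1-\theta)$.
Apply Theorems~\ref{thm:below} and~\ref{thm:above}(ii) to every seed.
Connectivity follows from Lemma~\ref{lem:cuts}(b,c), because $\eta=o((1-\theta)\psi(1/\log n))$.
\end{proof}

Thus the bound $O(\sqrt{\phi_H})$ in~\cite[Theorem~9]{TMIY} does not hold as stated, and no other function of $\phi_H$ alone that tends to zero can replace it.

The same instance contradicts~\cite[Lemma~4]{TMIY}.
For $\alpha=1/\ell$ and $S=V\setminus R$, Lemma~\ref{lem:leak} gives $\bm p(S)-\bm\pi_V(S)\ge1-e^{-2}-o(1)$, so that lemma would produce a sweep cut of conductance $O(\ell^{-1/2})$.
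Its proof removes a factor $\log\vol(V)$ by scaling the weights down.
However, the base case $\bm p(S)-\bm\pi_V(S)\le\sqrt{\vol(S)}$ of the underlying mixing bound is not preserved by this scaling.

\subsection{Hyper-flow diffusion}

For $\lambda>0$ and $\tau\ge0$, consider the $\ell_1$-regularized problem
\begin{equation}\label{eq:hfd}
 \min_{\bm h\ge\bm0}\ \frac12\sum_e\Delta_e(\bm h)^2+\frac\lambda2\sum_ud_u\bm h(u)^2+\tau\sum_ud_u\bm h(u)-\bm\pi_U^\top\bm h.
\end{equation}
Up to scaling, this is the dual problem of hyper-flow diffusion~\cite{FLY} with unit cut-costs, regularization parameter $\lambda$, and source mass $d_u/(\tau\,\vol(U))$ at each seed $u$.
That method sweeps the minimizer $\bm h$ itself.

\begin{cor}\label{cor:hfd}
Under the hypotheses of Theorem~\ref{thm:below}, w.h.p.\ both of its conclusions hold with $D\bm h$ in place of $\bm p$, simultaneously for all $\lambda>0$ and $\tau\ge0$.
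\end{cor}
\begin{proof}
Take $\bm g$ and $c$ from the PPR with the same $\lambda$, so that $D(\lambda\bm g+c\1)+\bm y=\bm\pi_U$ for some $\bm y\in L_H(\bm g)$.
If $\tau\le c$, then $\bm g+\frac{c-\tau}\lambda\1$ is feasible and is the unconstrained minimizer in~\eqref{eq:hfd}, so it equals $\bm h$.

Suppose $\tau>c$.
By optimality, there is $\bm y'\in L_H(\bm h)$ with $d_u(\lambda\bm h(u)+\tau)+\bm y'(u)=\bm\pi_U(u)$ whenever $\bm h(u)>0$.
Subtract the equation for $\bm g$ and sum over $W=\{u:\bm h(u)>\bm g(u)\}$.
Lemma~\ref{lem:comparison} gives
\[
 \sum_{u\in W}d_u\bigl(\lambda(\bm h(u)-\bm g(u))+\tau-c\bigr)=\bm y(W)-\bm y'(W)\le0.
\]
Hence $W=\emptyset$, that is, $\bm0\le\bm h\le\bm g$.

In both cases $\bm h$ attains its minimum at every zero of $\bm g$.
This gives conclusion (i), and the proof of (ii) used nothing else about the vector.
\end{proof}

\subsection{The heat equation}

Ikeda~\emph{et~al.}~\cite{IMTY} showed that the heat equation $\frac{d}{dt}\bm\rho_t\in-L_H(D^{-1}\bm\rho_t)$ has a unique solution for each initial vector, and they proposed sweeping this solution.
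In the dense case we can write it down.
The threshold~\eqref{eq:threshold} then reads $p_{\inn}/p_{\out}=1+k+\dots+k^{r-2}$.

\begin{cor}\label{cor:heat}
Suppose $(r-1)d\ge n\log^{14}n$ and $\theta\le(1-\epsilon)\kappa(1-\theta)$.
Then w.h.p., for every $v\in V$ and all $t\ge0$, the solution with $\bm\rho_0=\bm\chi_v$ is
\[
 \bm\rho_t=\bm\pi_V+e^{-\omega_vt}(\bm\chi_v-\bm\pi_V),\qquad\omega_v=\frac{\vol(V)}{\vol(V)-d_v}.
\]
In particular, $\{v\}$ is its only level set at every time.
\end{cor}
\begin{proof}
Take $U=\{v\}$. Then $\ell=1$, $R=V\setminus\{v\}$, $M=d$, and $1-\theta\ge1/2$.
We claim that every $A\subseteq R$ meets at least $d_v\bm\pi_R(A)$ of the $d_v$ hyperedges at $v$.
Let $S=R\setminus A$.
The claim is an equality if $S=\emptyset$, and it follows from~\eqref{eq:hall} and Lemma~\ref{lem:cuts}(a) if $|S|\ge n/\log n$.
Otherwise, the number of hyperedges at $v$ with all children in $S$ has mean $O(d(|S|/n)^{r-1})=o(d|S|/n)$.
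Apply~\eqref{eq:bernstein} with $m=d|S|/n$ and take a union bound over $S$.
W.h.p.\ all these numbers are $o(d|S|/n)$, and so they are at most $d_v\bm\pi_R(S)$. This proves the claim.

The supply--demand theorem~\cite{Gale} says that, in a bipartite graph, all demands can be met if every set of consumers is adjacent to at least as much supply as it demands.
Give each hyperedge at $v$ supply $1$, and give $u\in R$ demand $d_v\bm\pi_R(u)$.
The totals agree, so there are distributions $\bm\mu_e^-$ on $e\setminus\{v\}$ with $\sum_{e\ni v}\bm\mu_e^-=d_v\bm\pi_R$.
By~\eqref{eq:lap},
\[
 L_H\bigl(D^{-1}(\bm\chi_v-\bm\pi_V)\bigr)=L_H(\bm\chi_v/d_v)\ni\bm\chi_v-\bm\pi_R=\omega_v(\bm\chi_v-\bm\pi_V).
\]
Since $L_H$ is positively homogeneous and ignores constants, the stated $\bm\rho_t$ solves the equation.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under the gap condition~\eqref{eq:gap}, the nonlinear Laplacian subtracts $\kappa(1-\theta)$ from the signal $\theta^\ell$ that the clique expansion receives.
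When the difference is negative by a constant relative margin, the PPR is exactly flat on almost every vertex, whatever the teleportation parameter.
When it is positive by such a margin, a sweep cut recovers the block.
We have not treated bounded degrees, the windows excluded by~\eqref{eq:gap}, or the heat equation for $\ell\ge2$.
It is also open whether the error of an inexact solver, which breaks the ties, can restore the lost signal.

\appendix

\section{Proof of Lemma~\ref{lem:comparison}}\label{app:comparison}

\begin{proof}
For the first claim it suffices to consider one hyperedge $e$ of unit weight.
Let $\overline m,\underline m$ be the maximum and minimum of $\bm x$ on $e$, and let $\Delta=\overline m-\underline m$.
Then $\bm y(W)=\Delta(\bm\mu^+(W)-\bm\mu^-(W))$.
Use primes for the corresponding objects of $\bm x'$.

If $\overline m>\overline m'$, every maximizer of $\bm x$ lies in $W$, so $\bm\mu^+(W)=1$.
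Otherwise no maximizer of $\bm x'$ lies in $W$, so $\bm\mu'^+(W)=0$.
Likewise, $\bm\mu'^-(W)=1$ if $\underline m>\underline m'$, and $\bm\mu^-(W)=0$ otherwise.
This leaves three cases.
\begin{itemize}
\item If both or neither of $\overline m>\overline m'$ and $\underline m>\underline m'$ hold, then $\bm y(W)\ge0\ge\bm y'(W)$.
\item If only $\overline m>\overline m'$ holds, then $\bm y(W)=\Delta\ge\Delta'\ge\bm y'(W)$.
\item If only $\underline m>\underline m'$ holds, then $\bm y(W)\ge-\Delta\ge-\Delta'=\bm y'(W)$.
\end{itemize}

The second claim is trivial for $\alpha=1$.
For $\alpha<1$, let $\bm p=\lambda D\bm x$ and $\bm p'=\lambda D\bm x'$ be the two PPR vectors.
Then $W$ is the set where $\bm p>\bm p'$.
By~\eqref{eq:ppr} and the first claim, $(\bm p-\bm p')(W)\le(\bm s-\bm s')(W)$.
Adding the symmetric inequality on the set where $\bm p'>\bm p$ completes the proof.
\end{proof}

\section{Proofs of Section~\ref{sec:planted}}\label{app:random}

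We use Bernstein's inequality in the following form.
If $X$ is a sum of independent random variables with values in $[0,r]$ and $\EE X=O(m)$, then
\begin{equation}\label{eq:bernstein}
 \Pr\bigl[|X-\EE X|>\eta m\bigr]\le2\exp(-\Omega(\eta^2m)).
\end{equation}
If $m=\Omega(s\log^{14}n)$, the bound is $\exp(-\Omega(s\log^2n))$.
This allows a union bound over all vertex sets of size $s$ and over all $s\ge1$.
Recall also that $p_{\out}\le p_{\inn}=O(d/n^{r-1})$.

\begin{proof}[Proof of Lemma~\ref{lem:cuts}]
The expected degree is $p_{\out}\binom{n-1}{r-1}+(p_{\inn}-p_{\out})\binom{n/k-1}{r-1}$.
It is at most $d$ and equals $(1-O(1/n))d$.
So (a) follows from~\eqref{eq:bernstein} with $m=d$.

A set of profile $\bm q$ cuts $n^r(\psi(\bar q)+O(1/n))/(r-1)!$ of all $r$-sets.
It cuts $(n/k)^r(\psi(q_j)+O(1/n))/(r-1)!$ of those inside $C_j$.
Multiplying these counts by $p_{\out}$ and $p_{\inn}-p_{\out}$, respectively, gives the mean in (b).
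Now use $m=nd$.

For (c), let $X$ count the hyperedges with at least two vertices in $S$.
Its mean is $O(d|S|^2/n)=O(m)$ for $m=d|S|/\log n$.
Hence $X=O(m)$ for all such $S$, and $\vol(S)-rX\le\cut(S)\le\vol(S)$ gives the claim.

For (d), Hoeffding's inequality for sampling without replacement bounds the failure probability by $2\exp(-\Omega(\eta^2n))$ for each prefix and each block.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
We reveal $E_0,E_1,\dots$ in turn.
The sets $E_0,\dots,E_{i-1}$ determine $V_0,\dots,V_i$.
Conditioned on them, the $r$-sets that avoid $V_0\cup\dots\cup V_{i-1}$ remain independent with their original probabilities.
Assume inductively that $|V_{i'}|\le2N_{i'}$ for all $i'\le i$.
Then these layers contain at most $4N_i\le\eta n$ vertices.
The constants in the following step do not depend on $i$.

The mean of $|E_i\setminus F_i|$ is $O(dN_i^2/n)=O(\eta dN_i)$.
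So~\eqref{eq:bernstein} with $m=dN_i$ gives the stated bound on this set.

Suppose now that $i+1<\ell$, and let $I_j=\sum_{u\in V_{i+1}\cap C_j}t(u)$.
This counts the children in $C_j$ of the hyperedges of $F_i$, with multiplicity.
A parent in $C_{j'}$ contributes $(r-1)d(\theta\1[j=j']+(1-\theta)/k+O(\eta))$ to its mean.
By~\eqref{eq:bernstein} with $m=N_{i+1}$,
\begin{equation}\label{eq:rec}
 \frac{I_j}{N_{i+1}}=\theta\,\frac{|V_i\cap C_j|}{N_i}+\frac{1-\theta}k\,\frac{|V_i|}{N_i}+O(\eta).
\end{equation}
In particular, $\sum_jI_j\le3N_{i+1}$.

To bound the repetitions, examine the candidates for $F_i$ one at a time.
Call a candidate \emph{risky} if, at its turn, it contains a child of a hyperedge of $F_i$ that has already been found.
When $\sum_jI_j\le3N_{i+1}$, at most $Q=\lceil6N_iN_{i+1}n^{r-2}\rceil$ candidates are risky.
The number of hyperedges among the first $Q$ risky candidates is stochastically dominated by a binomial variable with parameters $Q$ and $p_{\inn}$.
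Its mean is $O(N_{i+1}^2/n)=O(\eta N_{i+1})$, so by~\eqref{eq:bernstein} it is $O(\eta N_{i+1})$ w.h.p.

Every repeated occurrence of a child lies in a risky hyperedge.
Every $u\in V_{i+1}$ with $t(u)=0$ lies in a hyperedge of $E_i\setminus F_i$.
Hence $\sum_{u\in V_{i+1}}|t(u)-1|=O(\eta N_{i+1})$, and~\eqref{eq:rec} also holds with $|V_{i+1}\cap C_j|$ in place of $I_j$.

The linear map in~\eqref{eq:rec} sends $\nu_i$ to $\nu_{i+1}$ and does not increase the maximum norm.
Since $|V_0\cap C_j|=N_0\nu_0(j)$, the error after $i+1$ steps is $O((i+1)\eta)=O(\xi)=o(1)$.
This also restores the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frontier}]
Condition on $E_0,\dots,E_{\ell-2}$, and assume the layer sizes given by Lemma~\ref{lem:layers}.
This fixes $V_{\ell-1}$ and $R$, and the $r$-sets inside $V_{\ell-1}\cup R$ remain independent.

Define a random set $\mathsf T$ as follows.
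Draw $j$ from $\nu_{\ell-1}$.
With probability $\theta$, draw $r-1$ independent uniform vertices from $C_j$, and otherwise draw them from $V$.
Let $\mathsf T$ be the set of vertices drawn.
Then $\Pr[\mathsf T\subseteq S]=f(\bm q)$ for every set $S$ of profile $\bm q$.

For an $(r-1)$-set $T\subseteq R$, the expected number of hyperedges of $F_{\ell-1}$ whose set of children is $T$ equals
\[
 p_{\out}|V_{\ell-1}|+(p_{\inn}-p_{\out})\sum_j|V_{\ell-1}\cap C_j|\,\1[T\subseteq C_j]
 =M\bigl(\Pr[\mathsf T=T]+O(\xi n^{1-r})\bigr).
\]
Let $\emptyset\ne A\subseteq R$, and let $\Phi$ be a $[0,1]$-valued function on vertex sets that vanishes on sets disjoint from $A$.
At most $|A|n^{r-2}$ of the sets $T$ meet $A$.
The probability that $\mathsf T$ meets $A$ is $O(|A|/n)$.
The probability that it does so and also has a repeated draw or a vertex outside $R$ is $O(\eta|A|/n)$.
Apply~\eqref{eq:bernstein} with $m=M|A|/n=\Omega(|A|\log^{14}n)$.
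With probability $1-\exp(-\Omega(|A|\log^2n))$, we obtain
\begin{equation}\label{eq:phi}
 \sum_{e\in F_{\ell-1}}\Phi(e\cap R)=M\bigl(\EE\,\Phi(\mathsf T)+O(\xi|A|/n)\bigr).
\end{equation}
Taking $\Phi(T)=\1[T\cap A\ne\emptyset]$ and a union bound over $A$ proves (a).

For the first identity in (b), define $\bm\mu_T^G$ for every nonempty set $T$ by the rule used for sets of children.
Apply~\eqref{eq:phi} with $A=\{u\}$ and $\Phi(T)=\bm\mu_T^G(u)$.
By symmetry, the distribution $\bm w=\EE\,\bm\mu_{\mathsf T}^G$ is constant on $C_1$ and constant on its complement.
So it suffices to check that
\[
 \bm w(C_1)=\frac1k+\Bigl(1-\frac1k\Bigr)\sigma_G+O(1/n).
\]
For $G=H$, we have $\bm w(C_1)=\Pr[\mathsf T\subseteq C_1]$, and this is the first claim of Lemma~\ref{lem:key}.
For $G=K$, each draw lies in $C_1$ with probability $\theta^\ell+(1-\theta^\ell)/k$, and the draws are distinct with probability $1-O(1/n)$.

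For the second identity, consider the unconditional expectation of $\sum_{e\in E}\bm y_e^G(\1_{C_1})$.
It is constant on $C_1$ and on its complement, its entries sum to zero, and its value on $C_1$ lies in $[0,d]$.
It therefore equals $d\rho_G(\1_{C_1}-\frac1k\1)$ for some $\rho_G\in[0,2]$.
Fix $u\in R$.
Omitting the $r$-sets that leave $R$ changes the entry at $u$ by $O(\eta d)$, because $|V\setminus R|\le\eta n$.
The remaining $r$-sets are unaffected by the conditioning.
Their contributions at $u$ all have the same sign and have absolute value at most one.
Inequality~\eqref{eq:bernstein} with $m=d$ and a union bound over $u$ finish the proof.
\end{proof}

\end{document}
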